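# Clustering with Existential Cluster Constraints in Exponential Time: Algorithms and Matching Conditional Lower Bounds

Claude

*Autonomous unpublished manuscript*

## Abstract

An existential cluster constraint asks that some cluster have certain features and lack others. With pairwise constraints, dynamic programming over subsets clusters $n$ points optimally in about $3^n$ steps. We determine how much of this guarantee survives with existential constraints. Under the Strong Exponential Time Hypothesis, no algorithm decides whether such constraints can be satisfied in time $n^{(1-\varepsilon)n}$, even when each names only two features. When each feature occurs on at most $r$ points, time $r^{2n}$ suffices, and under the same hypothesis the exponent $2$ is optimal for large $r\le\sqrt n$. Approximation behaves differently. For every fixed $\varepsilon>0$, we give a $2^{O(n)}$-time algorithm for soft constraints that loses a factor $1-1/e-\varepsilon$ on the constraint term and nothing on the correlation clustering term. Under Gap-ETH, no single-exponential algorithm beats $1-1/e$ when constraints may list exponentially many features. All time bounds omit factors polynomial in the input length.

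## 1. Introduction

A person who corrects a clustering often knows what a cluster should look like without knowing which records belong to it. Angell et al. (2022) formalized this feedback as *existential cluster constraints*, or $\exists$-constraints. They showed that satisfying these constraints is NP-hard. They also proposed an inference method that solves a semidefinite relaxation and then runs a dynamic program on a sparse trellis of candidate clusters. The method comes with no guarantee relative to the best clustering overall.

NP-hardness does not tell us what the new feedback costs, because correlation clustering is NP-hard without it. A more informative benchmark is the dynamic program over all subsets of the points. It handles arbitrary edge weights and any number of must-link and cannot-link constraints in about $3^n$ steps, although there are $n^{(1-o(1))n}$ clusterings. It works because each cluster can be scored by itself. An $\exists$-constraint removes this property: once one cluster satisfies it, no other cluster should be rewarded for doing so.

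In this paper, we ask whether any algorithm can recover the savings of dynamic programming. Under the Strong Exponential Time Hypothesis, the answer for exact inference is no. Enumerating all clusterings is optimal up to lower-order terms in the exponent.

For approximate inference the answer is yes. The natural tool is the recursive greedy method of Chekuri & Pál (2005), whose usual analysis loses a factor equal to the recursion depth, here about $\log n$. We show that this loss can be avoided. The clusters of a solution can be arranged in a hierarchy in any way we please, and in a random hierarchy the losses form a geometric series. This observation leads to the ratio $1-1/e$, for which we prove a matching conditional lower bound.

### 1.1. Contributions

- **Exact Inference.** Under SETH, satisfying two-feature constraints requires time $n^{(1-\varepsilon)n}$ for every $\varepsilon>0$. If features occur on at most $r\le\sqrt n$ points, the optimal base of the exponential is $r^{2-o(1)}$ as $r$ grows. (Section 3)
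- **Approximation Algorithm.** For arbitrary soft constraints and signed edge weights, we obtain ratio $1-1/e-\varepsilon$ in single-exponential time, with no loss on the edge weights. (Sections 4.1–4.2)
- **Sharp Thresholds.** If every constraint has a positive feature carried by at most $\rho$ points, the ratio improves to $1-(1-1/\rho)^\rho-\varepsilon$. Under Gap-ETH, both ratios are optimal for single-exponential algorithms on constraints of unrestricted length. (Sections 4.3 and 5)

## 2. Problem Setup

### 2.1. Clusterings and Constraints

Let $V$ be a set of $n$ points with rational edge weights $w_{uv}$ of either sign. For a clustering $\mathcal C$ of a subset of $V$, let $W(\mathcal C)$ be the total weight of the pairs that share a cluster. Maximizing $W$ is the form of correlation clustering (Bansal et al., 2004) used by Angell et al. (2022).

Each feature $\phi$ is carried by a set $V_\phi\subseteq V$, and $|V_\phi|$ is its *frequency*. An $\exists$-constraint $\xi$ consists of positive features $\xi^+$ and negative features $\xi^-$. A cluster *satisfies* $\xi$ if it meets $V_\phi$ for every $\phi\in\xi^+$ and for no $\phi\in\xi^-$. A clustering satisfies $\xi$ if one of its clusters does.

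Two kinds of two-feature constraint will recur:

- $\mathrm{Meet}(A,B)$ asks for a cluster that meets both $A$ and $B$.
- $\mathrm{Avoid}(A,B)$ asks for a cluster that meets $A$ and misses $B$.

The *ambiguity* of $\xi$ is the smallest frequency of a feature in $\xi^+$, or $n$ if $\xi^+$ is empty. It bounds the number of clusters that can satisfy $\xi$ at once. For example, a constraint that cites a record identifier has ambiguity one. A constraint whose rarest positive feature is an email address found on five records has ambiguity five.

### 2.2. Inference Problems

Given a collection $\Xi$ of constraints, we consider three tasks.

- *Consistency* asks whether some clustering of $V$ satisfies all of $\Xi$.
- *Hard inference* asks for such a clustering with maximum $W$.
- *Soft inference* gives each constraint a rational weight $\lambda_\xi\ge0$ and maximizes $W(\mathcal C)+\Lambda(\mathcal C)$, where $\Lambda(\mathcal C)$ is the total weight of the satisfied constraints. It remains meaningful when some feedback is false.

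An algorithm for soft inference has *ratio* $\alpha$ if its output $\mathcal C$ satisfies

$$W(\mathcal C)+\Lambda(\mathcal C)\ \ge\ W(\mathcal C^*)+\alpha\,\Lambda(\mathcal C^*)\quad\text{for every clustering }\mathcal C^*\text{ of }V. \tag{1}$$

When $w=0$, this is the usual approximation ratio for the weight of satisfied constraints.

### 2.3. Running Times and Hypotheses

The notation $O^*$ hides factors polynomial in the input length, and *single-exponential* means $O^*(2^{O(n)})$. We write $\log$ for the base-two logarithm.

Our lower bounds use three standard hypotheses about formulas with $N$ variables, all taken for randomized algorithms.

- **ETH:** 3-SAT has no $O(2^{\delta N})$-time algorithm for some $\delta>0$ (Impagliazzo & Paturi, 2001).
- **SETH:** for every $\eta>0$ there is a $k$ such that $k$-SAT has no $O(2^{(1-\eta)N})$-time algorithm (Impagliazzo & Paturi, 2001).
- **Gap-ETH:** for some $\delta>0$, no $O(2^{\delta N})$-time algorithm distinguishes satisfiable 3-CNFs with $O(N)$ clauses from those in which every assignment violates a $\delta$ fraction of the clauses (Dinur, 2016; Manurangsi & Raghavendra, 2017).

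Our algorithms are deterministic and need no hypothesis.

## 3. Exact Inference

Enumeration solves all three tasks in time $O^*(n^n)$. Two restrictions permit faster algorithms.

**Proposition 3.1.** *(a) If every positive feature has frequency at most $r\ge 1$, consistency can be decided in time $O^*(r^{2n})$. (b) If every constraint has ambiguity at most one, hard and soft inference can be solved in time $O^*(3^n)$.*

See Appendix A.1 for the proof.

### 3.1. Hardness of Consistency

The first algorithm repeatedly guesses two points to merge. Since a merge removes only one cluster, one might hope to replace $r^2$ by $r$. This is not possible.

Call an integer function $r(n)$ *regular* if it is nondecreasing, computable in polynomial time, and satisfies $r(n+1)\le r(n)+1$. Constants and $\lfloor\sqrt n\rfloor$ are regular.

**Theorem 3.2.** *Assume SETH. For every $\varepsilon>0$ there is an $r_0$ with the following property. Let $r(n)$ be regular, with $r_0\le r(n)\le\sqrt n$ for all large $n$. Then consistency with feature frequencies at most $r(n)$ cannot be decided in time $O^*(r(n)^{(2-\varepsilon)n})$, even for $O(n^{3/2})$ two-feature constraints. In particular, consistency cannot be decided in time $O^*(n^{(1-\varepsilon)n})$.*

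See Appendix A.2 for the proof. The reduction makes each point store two independent words of about $\log r$ bits. A block of points must occupy the rows of a shared grid, one point per row. The identity of a row's occupant encodes one word, and its column encodes the other.

The bound also applies to truthful feedback. An algorithm that finds a satisfying clustering whenever one exists can be run with a time limit, and its answer can be checked.

### 3.2. Rare Features and Small Ambiguity

Rare features help with consistency, but not with optimization.

**Theorem 3.3.** *Assume SETH. For every $\varepsilon>0$ there is a constant $k$ such that hard inference cannot be solved in time $O^*(n^{(1-\varepsilon)n})$, even when all edge weights equal $1$, all features have frequency at most $k$, and the clustering into singletons satisfies every constraint. The instances have polynomially many constraints, each with two features.*

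See Appendix A.3 for the proof. Likewise, Proposition 3.1(b) does not survive the smallest increase in ambiguity.

**Proposition 3.4.** *Assume ETH. Consistency cannot be decided in time $O^*(n^{o(n)})$, even for $O(n\log n)$ two-feature constraints of ambiguity at most two.*

See Appendix A.4 for the proof. Angell et al. (2022) cluster points and constraints jointly, and the full subset dynamic program on that ground set takes time $O^*(3^{n+|\Xi|})$. Proposition 3.4 shows that its exponential dependence on $|\Xi|$ is unavoidable under ETH.

## 4. Algorithm

We turn to soft inference. No constant ratio is possible in polynomial time unless P = NP. To see this, add a point $z$ to a graph and, for each vertex $v$, ask for a cluster that contains $z$ and $v$ but no neighbor of $v$. The sets of constraints that can be satisfied together are the independent sets, whose maximum size is hard to approximate (Zuckerman, 2007).

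Our main result is that single-exponential time suffices.

**Theorem 4.1.** *For every fixed $\varepsilon>0$, soft inference has a single-exponential algorithm with ratio $1-1/e-\varepsilon$.*

The algorithm uses a constraint only by testing whether a given cluster satisfies it. It therefore applies to any feedback of the form "some cluster has property $P$" with an efficiently testable $P$.

Take $\varepsilon\in(0,1)$ rational and put $\gamma=\varepsilon/4$. Let $g=2^{d_0}$ be the least power of two with

$$\ln g\ge 1+1/\gamma\qquad\text{and}\qquad\sqrt g\ge5/\gamma.$$

For the analysis, fix a clustering $\mathcal C^*$, and let $\Xi^*$ be the constraints it satisfies. A *random piece* is the union of a subfamily of $\mathcal C^*$ that includes each cluster independently with probability $1/g$. The algorithm does not know $\mathcal C^*$, but it can afford to try every choice of a constant number of subsets of $V$.

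### 4.1. Clustering a Random Piece

A *price vector* $c$ assigns a number $c_\xi\ge0$ to each constraint. We write $c(\Xi')$ for the total price of $\Xi'\subseteq\Xi$, and $c(\mathcal C)$ for the total price of the constraints that $\mathcal C$ satisfies. The vector $c\setminus\mathcal C$ is obtained by setting those prices to zero.

Let $\mathrm{Best}(S)$ be a clustering of $S$ that maximizes $W$. The subset dynamic program computes it for all $S$ in time $O^*(3^n)$. Put $D=d_0+\lceil\log n\rceil$ and $\theta_d=1+2^{1-d}$.

**Algorithm 1** $\mathrm{Greedy}(S,d,c)$

1. If $S=\emptyset$, return the empty clustering.
2. Begin with the two candidates $\mathrm{Best}(S)$ and $\{S\}$.
3. If $d<D$, consider every ordered split $S=S_0\sqcup S_1$ with $\min(|S_0|,|S_1|)\le n2^{-d/2}$, allowing an empty side:
   - $\mathcal C_0\leftarrow\mathrm{Greedy}(S_0,d+1,c)$;
   - $\mathcal C_1\leftarrow\mathrm{Greedy}(S_1,d+1,c\setminus\mathcal C_0)$;
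   - add the candidate $\mathcal C_0\cup\mathcal C_1$.
4. Return the candidate maximizing $W(\mathcal C)+\theta_d\,c(\mathcal C)$, breaking ties by a fixed rule.

Define $\mathrm{Solve}(S,c)=\mathrm{Greedy}(S,d_0,c/\theta_{d_0})$. On a random piece, this procedure loses almost nothing.

**Lemma 4.2.** *The procedure $\mathrm{Solve}$ runs in single-exponential time. For every fixed price vector $c$ and a random piece $S$, the output $\mathcal C=\mathrm{Solve}(S,c)$ satisfies*

$$\mathbb E\big[W(\mathcal C)+c(\mathcal C)\big]\ \ge\ \frac1g\Big(W(\mathcal C^*)+(1-\gamma)\,c(\Xi^*)\Big).$$

See Appendix A.5 for the proof. A recursive call does harm when it collects a constraint that a later call was meant to collect. In a random hierarchy, the call has almost no information about which clusters come next, so this rarely happens.

### 4.2. Combining the Pieces

Lemma 4.2 needs prices that are independent of the piece. Disjoint pieces that cover $V$ are dependent, since the last one is determined by the others. We therefore learn the prices in a rehearsal on independent, overlapping pieces. We then use those prices on a fresh partition of $V$.

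Put $M=\lceil2g/\gamma^2\rceil$, $T=gM$, $b_t=(1-1/T)^{T-t}$ and $\lambda'_\xi=(1-\gamma)^3\lambda_\xi$.

**Algorithm 2** $\mathrm{Infer}(V,w,\Xi,\lambda)$

1. For every sequence $R_1,\dots,R_T$ of subsets of $V$, do the following.
   - *Rehearsal.* For $t=1,\dots,T$, set $c^t_\xi=\lambda'_\xi\, b_t\,(1-1/M)^{N_{t-1}(\xi)}$ and compute $\mathcal D_t=\mathrm{Solve}(R_t,c^t)$. Here $N_{t-1}(\xi)$ counts the clusterings among $\mathcal D_1,\dots,\mathcal D_{t-1}$ that satisfy $\xi$.
   - *Assembly.* For every ordered partition $V=S_1\sqcup\dots\sqcup S_g$, allowing empty parts, and every $(t_1,\dots,t_g)\in[T]^g$, form the candidate $\bigcup_i\mathrm{Solve}(S_i,c^{t_i})$.
2. Return the candidate maximizing $W+\Lambda$.

To analyze the assembly, we show that the parts of a random partition are nearly independent in the one direction that we need.

**Lemma 4.3.** *Color the clusters of $\mathcal C^*$ independently and uniformly with $g$ colors, and let $S_i$ be the union of those with color $i$. Let $t_1,\dots,t_g$ be uniform in $[T]$, independent of each other and of the coloring. If each event $E_i$ depends only on $(S_i,t_i)$, then*

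$$\Pr\Big[\bigcap_iE_i\Big]\le\prod_i\Pr[E_i]^{1/(1+\gamma)}.$$

See Appendix A.6 for the proof of the lemma and Appendix A.7 for the proof of Theorem 4.1.

### 4.3. Bounded Ambiguity

Let $\alpha_\rho=1-(1-1/\rho)^\rho$. Thus $\alpha_1=1$, $\alpha_2=3/4$, and $\alpha_\rho$ decreases to $1-1/e$.

**Theorem 4.4.** *Let $0<\varepsilon<1$. If every constraint has ambiguity at most $\rho$, soft inference has an algorithm with ratio $\alpha_\rho-\varepsilon$ and running time $O^*\big((\rho/\varepsilon)^n2^{O(n)}\big)$.*

See Appendix A.8 for the proof.

## 5. Limits of Approximation

**Theorem 5.1.** *Assume Gap-ETH, and fix $\rho\ge2$ and $\varepsilon>0$. No single-exponential algorithm, given consistent constraints of ambiguity at most $\rho$, always finds a clustering that satisfies an $\alpha_\rho+\varepsilon$ fraction of them. The hard instances use constraints with up to $2^n+2$ features.*

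See Appendix A.9 for the proof. Taking $\rho$ large gives the following consequence.

**Corollary 5.2.** *Assume Gap-ETH, and place no restriction on the length of a constraint. The supremum of the ratios attainable in single-exponential time is $\alpha_\rho$ for ambiguity at most $\rho$, and $1-1/e$ for unrestricted ambiguity.*

## 6. Related Work

Earlier work bears on our results through the feedback model, exact algorithms, and approximation.

The model and its NP-hardness are due to Angell et al. (2022). Pairwise constraints go back to Wagstaff & Cardie (2000). For disagreement minimization on complete graphs, they admit polynomial-time constant-factor approximations (van Zuylen & Williamson, 2009), with recent improvements by Azizeddin et al. (2026) and Cao & Xu (2026). Those constraints name the points they concern, so ambiguity does not arise.

Objectives that are sums over clusters can be optimized in single-exponential time (Björklund et al., 2009; Greenberg et al., 2018). The closest work to Section 3 is that of Jonsson & Lagerkvist (2020) on constraints built from equalities. Under randomized ETH, they exclude $2^{o(n\log n)}$-time algorithms in general. They also give a single-exponential branching algorithm for bounded arity, whose idea we use in Proposition 3.1(a). Our constraints are equality constraints of a special form, and Theorem 3.2 identifies the constant in the exponent under SETH. Packing variables into logarithmic-length words is standard (Lokshtanov et al., 2018). Coloring variables before packing them, and guessing a histogram to make an assignment injective, follow Cygan et al. (2017).

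Algorithm 1 adapts the recursive greedy method of Chekuri & Pál (2005). The new step is its analysis on a random hierarchy. The rehearsal is a form of continuous greedy (Calinescu et al., 2011) with the time-dependent weights of Feldman (2021). Guarantees of the form (1) were obtained for matroid constraints by Sviridenko et al. (2017), but families of disjoint clusters do not form a matroid. Lemma 4.3 uses the entropy method for Brascamp–Lieb inequalities (Carlen & Cordero-Erausquin, 2009). Theorem 4.4 combines color coding (Alon et al., 1995) with the rounding of Goemans & Williamson (1994). Theorem 5.1 combines the coverage gadget of Feige (1998) with a label cover theorem of Manurangsi (2020).

## 7. Conclusion

Letting a user describe a cluster without identifying it has a precise worst-case cost. Under SETH, exact inference falls back from dynamic programming to enumeration. Single-exponential time still gives ratio $1-1/e-\varepsilon$, which is optimal for unrestricted constraints under Gap-ETH.

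Two limitations remain. The constant in the exponent of Theorem 4.1 is $2^{O(1/\varepsilon)}$, so the algorithm is not practical as it stands. Also, Theorem 5.1 uses very long constraints, unlike our exact lower bounds. We do not know the best single-exponential ratio for constraints with few features.

# A. Proofs of Theoretical Statements

Throughout, we may assume $\varepsilon<1$.

## A.1. Proof of Proposition 3.1

(a) Start from the clustering into singletons, and accept whenever the current clustering $\mathcal P$ satisfies $\Xi$. Otherwise, choose a violated constraint $\xi$. If $\xi^+$ is empty, abandon the branch. If not, fix $\phi\in\xi^+$ and branch over $u\in V_\phi$. Choose a feature $\psi\in\xi^+$ that the cluster of $u$ lacks, abandoning the branch if there is none. Then branch over $v\in V_\psi$ and merge the clusters of $u$ and $v$. The search tree has degree at most $r^2$ and depth less than $n$.

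Suppose $\mathcal P$ refines a satisfying clustering $\mathcal C^*$, and let $C\in\mathcal C^*$ satisfy $\xi$. No cluster of $\mathcal P$ inside $C$ has a negative feature of $\xi$, so each of them lacks a positive one. Some branch therefore takes $u\in C\cap V_\phi$ and $v\in C\cap V_\psi$, and its result still refines $\mathcal C^*$. Following such branches leads to acceptance.

(b) At most one cluster satisfies any given constraint, so $W+\Lambda$ is a sum of scores $f(C)$ of individual clusters. The optimum on $S$ obeys $F(S)=\max_{\emptyset\ne C\subseteq S}\big(f(C)+F(S\setminus C)\big)$, which involves at most $3^n$ pairs in total. For hard inference, take every $\lambda_\xi>\sum_{u,v}|w_{uv}|$. ∎

## A.2. Proof of Theorem 3.2

**Preprocessing.** Put $\eta=\varepsilon/20$, and let $k$ be given by SETH for $\eta$. We use the sparsification lemma (Impagliazzo et al., 2001; Calabro et al., 2006). In time $O^*(2^{\eta N})$, it writes a $k$-CNF as a disjunction of at most $2^{\eta N}$ $k$-CNFs on the same $N$ variables, in each of which every variable occurs in at most $\Delta=\Delta(k,\eta)$ clauses.

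Fix one of these formulas, and assume that no clause repeats a variable. Greedily color its variables with $\kappa=k\Delta$ colors so that the variables of each clause have distinct colors.

**Points.** Let $s=2^b$, to be chosen below, and identify $[s]$ with $\{0,1\}^b$. For each color $j$, create $s^2$ *anchors* $a^j_{i,y}$ with $i,y\in[s]$. They form $s$ rows $A^j_i=\{a^j_{i,y}:y\in[s]\}$.

Divide the variables of each color into groups of $2sb$, padding the last group with dummy variables. For each group, create a *block* $B$ of $s$ points with the color of the group. Arrange the variables of the group as $b$-bit words $x_{B,i}$ and $y_{B,i}$ for $i\in[s]$. The number of points is at most

$$N/(2b)+2\kappa s^2. \tag{2}$$

Order the points of each block and guess a nondecreasing labeling $\mathrm{lab}:B\to[s]$. There are at most $4^s$ labelings per block. We build one instance for each joint guess.

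**Constraints.** Let $\ell$ be a literal whose variable lies in $x_{B,i}$ or $y_{B,i}$, where $B$ has color $j$. We define sets $P_\ell\subseteq B$ and $Q_\ell\subseteq A^j_i$.

- If the variable lies in $x_{B,i}$, then $P_\ell$ consists of the points $v\in B$ for which $x_{B,i}=\mathrm{lab}(v)$ makes $\ell$ true, and $Q_\ell=A^j_i$.
- If it lies in $y_{B,i}$, then $P_\ell=B$, and $Q_\ell$ consists of the anchors $a^j_{i,y}$ for which $y_{B,i}=y$ makes $\ell$ true.

The constraints are:

1. $\mathrm{Avoid}(\{a\},A\setminus\{a\})$ for every anchor $a$ and every row $A$ of any color.
2. $\mathrm{Meet}(B,A^j_i)$ for every block $B$, of color $j$, and every $i\in[s]$.
3. $\mathrm{Meet}(\bigcup_\ell P_\ell,\bigcup_\ell Q_\ell)$ for every clause, where $\ell$ ranges over its literals.

Every feature has frequency at most $ks$.

**Completeness.** Given a satisfying assignment, label each block $B$ by the sorted list of its words $x_{B,i}$. There is then an enumeration $v_1,\dots,v_s$ of $B$ with $\mathrm{lab}(v_i)=x_{B,i}$. Give each anchor its own cluster, and put $v_i$ with the anchor of its color in row $i$ and column $y_{B,i}$. The first two families of constraints hold. For a true literal $\ell$ in $x_{B,i}$ or $y_{B,i}$, the point $v_i$ lies in $P_\ell$ and its anchor lies in $Q_\ell$. So the third family holds too.

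**Soundness.** Take a satisfying clustering for any guess. By the first family, no cluster contains two anchors. By the second, each of the $s$ rows of a block's color shares a cluster with some point of the block. These $s$ points are distinct, so they exhaust the block. Thus every block point is with exactly one anchor, that anchor has the block's color, and each row of that color receives exactly one point of the block.

Let $x_{B,i}$ be the label of the point of $B$ in row $i$, and let $y_{B,i}$ be the column of its anchor. For each clause, some point of some $P_\ell$ is with an anchor in some $Q_{\ell'}$. Their colors agree, so $\ell=\ell'$. By the definition of the two sets, $\ell$ is true.

**Parameters.** Choose a constant $K\ge k$ with $2\kappa/K^2\le\eta$, and put $r_0=(2K)^{1/\eta}$. For large $N$, let $n$ be least such that

$$2(1-\eta)^2\,n\log r(n)\ge N,$$

and write $r=r(n)$. By regularity, the ratio of consecutive values of $n\log r(n)$ tends to one. Hence $2n\log r\le N/(1-\eta)^3$ for large $N$.

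Let $s$ be the largest power of two not exceeding $r/K$. Then $ks\le r$, $b\ge(1-\eta)\log r$ and $2\kappa s^2\le\eta n$. By (2) there are at most $n$ points, and we add featureless points to reach $n$. The number of constraints is $O(s^3+n+N)=O(n^{3/2})$. The number of guesses is at most $4^n\le r^{2\eta n}$.

An $O^*(r^{(2-\varepsilon)n})$ algorithm would therefore solve $k$-SAT in time $O^*(2^{\beta N})$, where

$$\beta=\eta+\frac{1-\varepsilon/2+\eta}{(1-\eta)^3}\le\eta+(1-9\eta)(1+4\eta)\le1-4\eta .$$

This contradicts the choice of $k$. For the last assertion, take $r(n)=\lfloor\sqrt n\rfloor$ and note that $r(n)^{2-\varepsilon}\ge n^{1-\varepsilon}$ for large $n$. ∎

## A.3. Proof of Theorem 3.3

Put $\eta=\varepsilon/5$, take $k$ from SETH, and preprocess as in Appendix A.2. Let $s=2^b$ be the largest power of two not exceeding $N^{1-\eta}$.

For each color $j$, create $s$ anchors $a^j_1,\dots,a^j_s$. Divide the variables of color $j$ into $m_j$ groups of $sb$, padding the last. Each group has a block $B$ of $s$ points and is arranged as words $x_{B,i}$ for $i\in[s]$. Guess nondecreasing labelings as before.

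Impose $\mathrm{Avoid}(\{u\},\{v\})$ for distinct points $u,v$ that have different colors, lie in the same block, or are both anchors. A cluster of color $j$ then has at most $m_j+1$ points. With unit edge weights,

$$W\le\sum_j s\binom{m_j+1}{2}. \tag{3}$$

Equality holds exactly when each cluster consists of one anchor and one point from every block of its color. Such a clustering defines an assignment: $x_{B,i}$ is the label of the point of $B$ that is with $a^j_i$. Every assignment arises in this way for some guess.

Consider a clause with literals $\ell_1,\dots,\ell_h$. Suppose $\ell_e$ lies in the word $x_{B_e,i_e}$, and let $a_e$ be the anchor of its color with index $i_e$. For every tuple of points $v_e\in B_e$ whose labels falsify the respective literals, impose

$$\mathrm{Avoid}(\{a_1,\dots,a_h\},\{v_1,\dots,v_h\}).$$

Since the colors are distinct, this constraint fails exactly when each $a_e$ is with $v_e$. So a clustering that attains (3) satisfies all these constraints if and only if its assignment satisfies the formula. All frequencies are at most $k$, the singletons satisfy every constraint, and there are polynomially many constraints.

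We have $n\le N/b+2\kappa s$. Hence $n\log n\le(1+o(1))N/(1-\eta)$, and there are $2^{o(N)}$ guesses. An $O^*(n^{(1-\varepsilon)n})$ algorithm would solve $k$-SAT in time $2^{(\beta+o(1))N}$, where $\beta=\eta+(1-5\eta)/(1-\eta)\le1-3\eta$. This contradicts the choice of $k$. ∎

## A.4. Proof of Proposition 3.4

Under ETH, 3-coloring of $N$-vertex graphs of maximum degree four has no $2^{o(N)}$-time algorithm (see Cygan et al., 2017). Greedily partition such a graph into five independent sets. Divide each set into ordered groups of $b=\lfloor\frac12\log_3N\rfloor$ vertices, where the last group may be smaller.

Create one point per group, and write $p(u)$ for the point of the group containing vertex $u$. For each independent set, create a pool of $3^b$ anchors, one for each way to color a group. There are $n=\Theta(N/\log N)$ points.

Use a Meet constraint to require each group point to share a cluster with an anchor of its pool. Let $A_{u,c}$ be the anchors in the pool of $u$ that give color $c$ to the position of $u$. For every edge $uv$ and color $c$, impose

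$$\mathrm{Avoid}(\{p(u),p(v)\},\,A_{u,c}\cup A_{v,c}).$$

There are $O(N)=O(n\log n)$ constraints, each of ambiguity at most two.

Given a proper coloring, keep the anchors apart and put each group point with the anchor describing its colors. This satisfies all constraints, because adjacent vertices use different pools. Conversely, given a satisfying clustering, color each group according to any anchor of its pool in its cluster. The Avoid constraints prevent both ends of an edge from receiving the same color. Since $n^{o(n)}=2^{o(N)}$, the claim follows. ∎

## A.5. Proof of Lemma 4.2

**Running time.** At depth $d\ge d_0\ge2$, there are at most $2\cdot2^{nH(2^{-d/2})}$ allowed splits, where $H$ is the binary entropy. Each split makes two calls. The series $\sum_dH(2^{-d/2})$ converges, and there are $O(\log n)$ levels. So the total number of calls is $2^{O(n)}$.

**A random hierarchy.** Put $p=1/g$. We will show that $\mathcal C=\mathrm{Greedy}(S,d_0,c)$ satisfies

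$$\mathbb E\big[W(\mathcal C)+\theta_{d_0}c(\mathcal C)\big]\ge p\,W(\mathcal C^*)+p(1-3\sqrt p)\,c(\Xi^*). \tag{4}$$

The lemma follows by replacing $c$ with $c/\theta_{d_0}$, since $(1-3\sqrt p)/(1+2p)\ge1-5\sqrt p\ge1-\gamma$.

Place the clusters of $\mathcal C^*$ independently at uniformly random leaves of the binary tree of depth $D$. For a node $u$, let $\mathcal P_u$ be the clusters placed below $u$, and let $S_u$ be their union. Fix a node $z$ at depth $d_0$. Then $S_z$ is a random piece.

For each $\xi\in\Xi^*$, fix in advance a *witness* $O_\xi\in\mathcal C^*$ that satisfies it. Put $\Xi_u=\{\xi\in\Xi^*:O_\xi\in\mathcal P_u\}$.

Write $|u|$ for the depth of $u$, and $u0,u1$ for its children. For nodes in the subtree of $z$, define

$$c_z=c,\qquad\mathcal C_u=\mathrm{Greedy}(S_u,|u|,c_u),\qquad c_{u0}=c_u,\qquad c_{u1}=c_u\setminus\mathcal C_{u0}.$$

The *deficit* at $u$ is

$$\Delta_u=W(\mathcal P_u)+c_u(\Xi_u)-W(\mathcal C_u)-\theta_{|u|}\,c_u(\mathcal C_u).$$

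Inequality (4) is equivalent to $\mathbb E\Delta_z\le3p^{3/2}c(\Xi^*)$.

**The recursion for deficits.** Call an internal node at depth $d$ *stuck* if $\min(|S_{u0}|,|S_{u1}|)>n2^{-d/2}$. Call a leaf stuck if it holds at least two clusters. There are three cases.

- If $u$ is stuck, the candidate $\mathrm{Best}(S_u)$ shows that $\Delta_u\le c_u(\Xi_u)\le c(\Xi_u)$.
- If $u$ is a leaf that is not stuck, then either $S_u$ is empty or $\mathcal P_u=\{S_u\}$ is a candidate. So $\Delta_u\le0$.
- If $u$ is an internal node at depth $d$ that is not stuck, then $\mathcal C_{u0}\cup\mathcal C_{u1}$ is a candidate.

In the last case, let $\Gamma_u$ be the set of constraints satisfied by $\mathcal C_{u0}$. Then

$$c_u(\mathcal C_{u0}\cup\mathcal C_{u1})=c_{u0}(\mathcal C_{u0})+c_{u1}(\mathcal C_{u1}),$$

$$c_u(\Xi_u)=c_{u0}(\Xi_{u0})+c_{u1}(\Xi_{u1})+c_u(\Gamma_u\cap\Xi_{u1}).$$

Since $\theta_d=\theta_{d+1}+2^{-d}$, it follows that

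$$\Delta_u\le\Delta_{u0}+\Delta_{u1}+Z_u,\qquad Z_u:=c_u(\Gamma_u\cap\Xi_{u1})-2^{-d}c_u(\Gamma_u).$$

For an internal node $u$, let $I_u$ be the indicator that no node on the path from $z$ to $u$, including both ends, is stuck. Unrolling the recursion gives

$$\Delta_z\le\sum_{u\text{ internal}}I_uZ_u+\sum_{u\text{ topmost stuck}}c(\Xi_u), \tag{5}$$

where both sums range over the subtree of $z$.

**The first sum.** Fix an internal node $u$ at depth $d$, a constraint $\xi\in\Xi^*$, and the positions of all clusters other than $O_\xi$. Compare placing $O_\xi$ below $u1$ with placing it outside the subtree of $z$. These events have probabilities $2^{-d-1}$ and $1-p\ge1/2$.

The pair $(c_u,\Gamma_u)$ is the same for all these placements. Indeed, it depends only on the sets $S_v$ for nodes $v$ below $z$ whose subtrees lie entirely to the left of $u1$. Moreover, moving $O_\xi$ out of the subtree of $z$ only shrinks the sets in that subtree, so it cannot decrease $I_u$.

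Writing $J_\xi=I_u\,(c_u)_\xi\,\mathbf 1[\xi\in\Gamma_u]$, we conclude that

$$\mathbb E\big[J_\xi\,\mathbf 1[\xi\in\Xi_{u1}]\big]\le2^{-d}\,\mathbb E\big[J_\xi\,\mathbf 1[\xi\notin\Xi_z]\big]\le2^{-d}\,\mathbb E[J_\xi].$$

Summing over $\xi\in\Xi^*$ gives $\mathbb E[I_uZ_u]\le0$.

**The second sum.** Condition on the leaf of $O_\xi$, and suppose that it lies below $z$. At its ancestor of depth $d$, the child that does not contain $O_\xi$ holds at most $n2^{-d-1}$ points in expectation. By Markov's inequality, this ancestor is stuck with probability at most $2^{-d/2-1}$. The leaf itself is stuck with probability at most $n2^{-D}\le p$.

The path from $z$ to the leaf thus contains a stuck node with probability at most

$$p+\sum_{d\ge d_0}2^{-d/2-1}\le3\sqrt p .$$

Since $O_\xi$ lies below $z$ with probability $p$, the second sum in (5) has expectation at most $3p^{3/2}c(\Xi^*)$. This proves (4). ∎

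## A.6. Proof of Lemma 4.3

Write $\mathrm{KL}$ for relative entropy in nats, and put $p=1/g$. We first show that every distribution $\nu$ on $[g]$ satisfies

$$\sum_i\mathrm{KL}\big(\mathrm{Ber}(\nu_i)\,\|\,\mathrm{Ber}(p)\big)\le(1+\gamma)K,\qquad K:=\mathrm{KL}(\nu\,\|\,\mathrm{Unif}[g]). \tag{6}$$

By $\ln x\le x-1$, the left side is

$$K+\sum_i(1-\nu_i)\ln\frac{1-\nu_i}{1-p}\le K+\sum_i\frac{(1-\nu_i)(p-\nu_i)}{1-p}=K+\frac{\sum_i(\nu_i-p)^2}{1-p}.$$

We have $K=\sum_if(\nu_i)$, where

$$f(a)=a\ln(a/p)-a+p=(a-p)^2\int_0^1\frac{1-s}{p+s(a-p)}\,ds.$$

The integral decreases in $a$, so $f(a)\ge(a-p)^2f(1)/(1-p)^2$ on $[0,1]$. Since $f(1)\ge\ln g-1\ge1/\gamma$, inequality (6) follows.

Let $X_1,\dots,X_m$ be the colors of the clusters, and let $\mu$ be the product law of $(X_1,\dots,X_m,t_1,\dots,t_g)$. Put $E=\bigcap_iE_i$. We may assume $\Pr[E]>0$, and we let $\mu'$ be $\mu$ conditioned on $E$.

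The pair $(S_i,t_i)$ carries the same information as $(\mathbf 1[X_1=i],\dots,\mathbf 1[X_m=i],t_i)$. Let $\mu_i$ and $\mu_i'$ be the two laws of this vector. Expand $\mathrm{KL}(\mu'_i\|\mu_i)$ by the chain rule. As $\mu_i$ is a product law, convexity shows that no term decreases if we condition on more variables. We therefore condition the term for $\mathbf 1[X_j=i]$ on $X_1,\dots,X_{j-1}$, and the term for $t_i$ on all colors and $t_1,\dots,t_{i-1}$.

Now sum over $i$, apply (6) for each $j$, and use the chain rule for $\mu'$. This gives

$$\sum_i\mathrm{KL}(\mu_i'\|\mu_i)\le(1+\gamma)\,\mathrm{KL}(\mu'\|\mu)=(1+\gamma)\ln\frac1{\Pr[E]}.$$

Finally, $\mu'_i$ is supported on $E_i$, so $\mathrm{KL}(\mu'_i\|\mu_i)\ge\ln(1/\Pr[E_i])$. ∎

## A.7. Proof of Theorem 4.1

Algorithm 2 forms $2^{nT}g^nT^g$ candidates. By Lemma 4.2, it is single-exponential for fixed $\varepsilon$. It suffices to exhibit a random candidate that satisfies (1) in expectation.

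Let $R_1,\dots,R_T$ be independent random pieces. Independently of them, draw $(S_i,t_i)_{i\le g}$ as in Lemma 4.3. Let $\mathcal C$ be the resulting candidate.

**Step 1: the rehearsal has large value.** Fix $\xi$, which we omit from the notation where possible. Put

$$x_t=\mathbf 1[\mathcal D_t\text{ satisfies }\xi],\qquad U_t=\prod_{s\le t}(1-x_s/M),\qquad a_t=b_tU_{t-1}.$$

Then $c^t_\xi=\lambda'_\xi a_t$ and $a_t\le b_t$. Since $b_t-b_{t-1}=b_t/T$,

$$b_t(1-U_t)-b_{t-1}(1-U_{t-1})=\frac{a_tx_t}{M}+\frac{b_t-a_t}{T}. \tag{7}$$

The left side sums to $1-U_T$. Write $m_\xi=\mathbb E[1-U_T]$.

The prices $c^t$ depend only on $R_1,\dots,R_{t-1}$. Lemma 4.2 therefore gives

$$\frac1M\,\mathbb E\big[W(\mathcal D_t)+c^t(\mathcal D_t)\big]\ge\frac1T\Big(W(\mathcal C^*)+(1-\gamma)\,\mathbb E\,c^t(\Xi^*)\Big).$$

Multiply (7) by $\lambda'_\xi$, sum over $\xi$ and $t$, and apply this bound. The last term of (7) is nonnegative, so we may drop it for $\xi\notin\Xi^*$ and multiply it by $1-\gamma$ for $\xi\in\Xi^*$. The terms involving $a_t$ then cancel. As $\frac1T\sum_tb_t=1-(1-1/T)^T\ge1-1/e$, we obtain

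$$\frac1M\sum_t\mathbb E\,W(\mathcal D_t)+\sum_\xi\lambda'_\xi m_\xi\ \ge\ W(\mathcal C^*)+(1-\gamma)(1-1/e)\sum_{\xi\in\Xi^*}\lambda'_\xi. \tag{8}$$

**Step 2: outcomes can be replaced by probabilities.** Again fix $\xi$, and put

$$q_t=\mathbb E[x_t\mid R_1,\dots,R_{t-1}],\qquad\bar U_t=\prod_{s\le t}(1-q_s/M),\qquad y=\frac1M\sum_tq_t .$$

Let $\bar m_\xi=\mathbb E[1-\bar U_T]$. We claim that

$$\bar m_\xi\ge(1-\gamma)\,m_\xi. \tag{9}$$

The difference $Y_t=\bar U_t-U_t$ satisfies $Y_0=0$ and

$$Y_t=(1-q_t/M)\,Y_{t-1}+U_{t-1}(x_t-q_t)/M .$$

The last term has conditional mean zero. Taking first moments and summing gives

$$m_\xi-\bar m_\xi=\mathbb E\,Y_T=-\sum_t\mathbb E[Y_{t-1}q_t/M].$$

For second moments we have

$$\mathbb E\,Y_t^2\le\mathbb E\big[(1-q_t/M)Y_{t-1}^2\big]+\mathbb E[U_{t-1}q_t]/M^2.$$

Since $\sum_t\mathbb E[U_{t-1}q_t]/M=m_\xi$, summing gives $\sum_t\mathbb E[Y_{t-1}^2q_t/M]\le m_\xi/M$.

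Also $y\le g$, so $1-\bar U_T\ge1-e^{-y}\ge y/(1+y)\ge y/(2g)$. Thus $\mathbb E\,y\le2g\,\bar m_\xi$. By Cauchy–Schwarz,

$$m_\xi-\bar m_\xi\le\sqrt{m_\xi/M}\,\sqrt{2g\,\bar m_\xi}\le\gamma\sqrt{m_\xi\bar m_\xi}.$$

If $\bar m_\xi\le m_\xi$, this implies (9). Otherwise (9) is immediate.

**Step 3: the assembly keeps the value.** Condition on the rehearsal. Each $S_i$ is a random piece, so $\mathrm{Solve}(S_i,c^{t_i})$ satisfies $\xi$ with probability $\frac1T\sum_tq_t=y/g$. By Lemma 4.3, $\mathcal C$ satisfies $\xi$ with conditional probability at least

$$1-(1-y/g)^{g/(1+\gamma)}\ge1-e^{-y/(1+\gamma)}.$$

On the other hand, $\bar U_T\ge e^{-y/(1-1/M)}$. Concavity gives $1-e^{-\beta s}\ge\beta(1-e^{-s})$ for $\beta\in[0,1]$ and $s\ge0$. Take $\beta=(1-1/M)/(1+\gamma)\ge(1-\gamma)^2$ and $s=y/(1-1/M)$. Averaging over the rehearsal and using (9),

$$\Pr[\mathcal C\text{ satisfies }\xi]\ge(1-\gamma)^2\,\bar m_\xi\ge(1-\gamma)^3m_\xi.$$

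Hence $\mathbb E\,\Lambda(\mathcal C)\ge\sum_\xi\lambda'_\xi m_\xi$.

The pairs $(S_i,c^t)$ and $(R_t,c^t)$ have the same law, and $W$ is additive over disjoint parts. So

$$\mathbb E\,W(\mathcal C)=\frac gT\sum_t\mathbb E\,W(\mathcal D_t)=\frac1M\sum_t\mathbb E\,W(\mathcal D_t).$$

Substituting in (8),

$$\mathbb E\big[W(\mathcal C)+\Lambda(\mathcal C)\big]\ge W(\mathcal C^*)+(1-\gamma)^4(1-1/e)\,\Lambda(\mathcal C^*).$$

Since $\gamma=\varepsilon/4$, the coefficient is at least $1-1/e-\varepsilon$. ∎

## A.8. Proof of Theorem 4.4

For each constraint, fix a set $A_\xi$ of at most $\rho$ points that every satisfying cluster must meet. Order $V$ and put $h=\lceil\rho/\varepsilon\rceil$. We try all $h^n$ partitions $V=V_1\sqcup\dots\sqcup V_h$ and keep the best result.

A cluster $C\subseteq V_i$ *serves* $\xi$ if it satisfies $\xi$ and contains the first point of $A_\xi\cap V_i$. In a clustering of $V_i$, at most one cluster serves $\xi$. At most $\rho$ of the parts can contain a serving cluster.

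**The linear program.** Clusterings of $V_i$ correspond to paths from $V_i$ to $\emptyset$ in an acyclic graph on the subsets of $V_i$. This graph has an arc $S\to S\setminus C$ for every $C\subseteq S$ that contains the first point of $S$. A unit flow describes a distribution over clusterings. Its expected weight $\omega_i$, and its probability $y_{i\xi}$ of serving $\xi$, are both linear in the flow. Over one unit flow per part, solve

$$\max\ \sum_i\omega_i+\alpha_\rho\sum_\xi\lambda_\xi z_\xi\quad\text{subject to}\quad0\le z_\xi\le1,\quad z_\xi\le\sum_iy_{i\xi}.$$

The program has size $O^*(3^n)$.

**Rounding.** Decompose each flow into paths, and choose one path per part independently. By the AM–GM inequality and concavity, $\xi$ is served with probability

$$1-\prod_i(1-y_{i\xi})\ge1-(1-z_\xi/\rho)^\rho\ge\alpha_\rho z_\xi.$$

Fixing the paths one at a time by conditional expectations gives a clustering whose value $W+\Lambda$ is at least the optimum of the program.

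**A good partition.** Assign the clusters of $\mathcal C^*$ independently and uniformly to the $h$ parts. Suppose $C\in\mathcal C^*$ satisfies $\xi$. With probability at least $1-\rho/h\ge1-\varepsilon$, no point of $A_\xi\setminus C$ lands in the part of $C$, and then $C$ serves $\xi$. So for some partition, $\mathcal C^*$ itself gives the program a value of at least $W(\mathcal C^*)+\alpha_\rho(1-\varepsilon)\Lambda(\mathcal C^*)$. ∎

## A.9. Proof of Theorem 5.1

A *label cover* instance is a bipartite graph with an alphabet at each vertex and a map $\pi_{uv}$ from the left alphabet to the right alphabet on each edge $uv$. Given labels $\sigma_u$ for the left vertices, two neighbors $u,u'$ of $v$ *agree at $v$* if $\pi_{uv}(\sigma_u)=\pi_{u'v}(\sigma_{u'})$. We use the following result.

**Theorem (Manurangsi, 2020).** *Assume Gap-ETH, and fix an integer $\rho\ge2$, a number $\delta>0$ and a function $f$. Consider biregular label cover instances of size $N$ with $k$ left vertices and right degree $\rho$. No $f(k)N^{o(k)}$-time algorithm distinguishes the following cases.*

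- *Yes: under some labeling, at every right vertex all neighbors agree.*
- *No: under every labeling, less than a $\delta$ fraction of the right vertices have two distinct neighbors that agree.*

Put $L=\lceil4\rho/\varepsilon\rceil$, $\eta=\varepsilon/(8L)$ and $\delta=\varepsilon/(16L^2)$. We may assume $k\ge4^{1/\eta}$, since smaller instances can be solved in polynomial time.

**A code.** Let $m=\lceil2\log N/(\eta\log k)\rceil$. At most $2^mk^{(1-\eta)m}\le k^m/N$ strings in $[k]^m$ agree with a given string in $\eta m$ or more positions. We can therefore greedily assign a codeword in $[k]^m$ to each of the at most $N$ pairs $(u,\sigma)$, so that any two codewords agree in fewer than $\eta m$ positions.

**Points.** Create a *center* for each left vertex, and $m$ blocks of $k$ points each. Thus $n=k(m+1)$. Guess a nondecreasing labeling of each block by symbols in $[k]$. There are at most $4^n$ guesses.

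A set of points *spells* $(u,\sigma)$ if, for every $j$, it contains a point of block $j$ labeled with the $j$th symbol of the codeword of $(u,\sigma)$.

**Constraints.** Let $\mathcal H$ be a $2L\rho$-wise independent uniform family of maps from right labels to $[\rho]$, of size $N^{O(1)}$. Polynomials over finite fields give such a family for each prime-power factor of $\rho$, and we take their product.

Consider a right vertex $v$ with neighbors $u_1,\dots,u_\rho$, and a map $h\in\mathcal H$. Call a set of points *accepting* if, for some $i$ and $\sigma$, it contains the center of $u_i$, it spells $(u_i,\sigma)$, and $h(\pi_{u_iv}(\sigma))=i$. Supersets of accepting sets are accepting. The constraint $\xi_{v,h}$ has:

- a positive feature carried by $V\setminus Z$, for every non-accepting set $Z$;
- a positive feature carried by the centers of $u_1,\dots,u_\rho$;
- a negative feature carried by all other centers.

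Its ambiguity is at most $\rho$. A cluster satisfies it exactly when the cluster is accepting and contains no center of a non-neighbor of $v$. Each constraint uses its own copies of the features, so all constraints are distinct.

**Completeness.** Take a labeling $(\sigma_u)$ as in the Yes case. For one guess, block $j$ is labeled by the sorted $j$th symbols of the $k$ codewords of the pairs $(u,\sigma_u)$. The points can then be divided into $k$ clusters, where cluster $u$ contains the center of $u$ and spells $(u,\sigma_u)$. If $\tau$ is the common projection at $v$, the cluster of $u_{h(\tau)}$ satisfies $\xi_{v,h}$.

**Soundness.** In the No case, fix any guess and any clustering. Call a cluster *large* if it has at least $Lm$ block points, and *small* otherwise.

There are at most $k/L$ large clusters. A cluster with no center satisfies no constraint. A cluster containing the center of $u$ can satisfy $\xi_{v,h}$ only when $v$ is adjacent to $u$. By biregularity, this accounts for a $\rho/k$ fraction of the constraints. Large clusters therefore satisfy at most a $\rho/L\le\varepsilon/4$ fraction in total.

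To spell $\ell\le2L$ distinct pairs, a cluster needs at least

$$\ell m-\binom\ell2\eta m\ge\ell m(1-\varepsilon/8)$$

block points. So a small cluster spells fewer than $2L$ pairs.

If the cluster containing the center of $u$ is small, let $\Sigma_u$ be the set of $\sigma$ for which it spells $(u,\sigma)$. Otherwise let $\Sigma_u=\emptyset$. Since there are $km$ block points,

$$|\Sigma_u|<2L,\qquad\sum_u|\Sigma_u|\le\frac{k}{1-\varepsilon/8}\le(1+\varepsilon/4)k.$$

Call $v$ *exceptional* if the sets $\pi_{u_iv}(\Sigma_{u_i})$ are not pairwise disjoint. Choose a label independently and uniformly from each nonempty $\Sigma_u$, and label the other left vertices arbitrarily. At an exceptional vertex, two neighbors then agree with probability at least $1/(4L^2)$. Hence at most a $4L^2\delta=\varepsilon/4$ fraction of the right vertices are exceptional.

Let $v$ be any other right vertex. A small cluster satisfies $\xi_{v,h}$ only if $h(\tau)=i$ for some $i$ and some $\tau\in\pi_{u_iv}(\Sigma_{u_i})$. These sets are disjoint and have at most $2L\rho$ elements in total. The fraction of such $h$ is therefore at most $1-(1-1/\rho)^{d_v}$, where $d_v=\sum_i|\Sigma_{u_i}|$.

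By biregularity, the average of $d_v$ over all right vertices is at most $(1+\varepsilon/4)\rho$. By concavity, the average of $1-(1-1/\rho)^{d_v}$ is at most $(1+\varepsilon/4)\alpha_\rho$. Altogether, the clustering satisfies at most an $\alpha_\rho+3\varepsilon/4$ fraction of the constraints.

**Running time.** Each instance has length $2^{O(n)}N^{O(1)}$ and can be built within that time. Run the supposed algorithm, with a time limit, on every guess. Answer Yes if some output satisfies an $\alpha_\rho+\varepsilon$ fraction of its constraints. Since $n=O(k+k\log N/\log k)$, the total time is

$$2^{O(k)}N^{O(k/\log k)+O(1)}.$$

This contradicts the label cover theorem. ∎
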